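# It must be lived forwards

Claude

*Autonomous unpublished manuscript*

### Epoch Dimension and the Shape of a Reordered History

**Abstract.** Suppose data are collected in $n$ epochs, each drawn i.i.d. from a distribution chosen in view of the earlier ones. Aberlé, Quinn, and Saday showed that predicting the labels in chronological order costs the epoch dimension $\mathrm{ED}_n(H)$, up to a logarithm. We ask what it costs to read the epochs in another order. If the order has Robinson–Schensted shape $(\lambda_1,\lambda_2,\dots)$, then $T$ examples can be read with $O\big(\min(\mathrm{LD}(H),\sum_i\mathrm{ED}_{\lambda_i\log T}(H))\big)$ mistakes, by a learner that knows neither the order nor the boundaries. As a bound in terms of epoch dimensions, this is optimal up to an absolute constant: every class has a companion, with the same epoch dimensions up to a constant, that attains it for every order and all large $T$. Reading backward can be quadratically more expensive than reading forward, up to logarithms. If instead the epochs are shuffled at random after collection, the worst-case cost is $\mathrm{ED}_{\min(n,\delta)}(H)$ up to logarithms, where $\delta$ is the least $k$ with $\mathrm{ED}_k(H)\le k^2$.

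## 1 Introduction

> Life can only be understood backwards; but it must be lived forwards.
>
> —after Søren Kierkegaard, *Journals*, 1843

Let $H\subseteq\{0,1\}^Q$ be a hypothesis class, and let one unknown $c\in H$, the *law*, label all examples. In the history game of Aberlé, Quinn, and Saday [AQS26], examples come in $n$ epochs. Each epoch is an i.i.d. sample, and an adversary picks its distribution after seeing the earlier ones. The optimal number of mistakes is, up to a logarithm, the epoch dimension $\mathrm{ED}_n(H)$. It climbs from the VC dimension $\mathrm{VC}(H)$ to the Littlestone dimension $\mathrm{LD}(H)$ as $n$ grows.

Their model is inspired by the fossil record. But whoever digs meets the youngest stratum first. Data collected in adaptive rounds, as for a dynamic benchmark [KBN+21], may likewise be processed newest first, or in shuffled batches. *Does a history cost the same in every order?*

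It might seem that it must, since a rearranged list of i.i.d. samples is still a list of i.i.d. samples. If the distributions are chosen in advance, the bounds of [AQS26] do hold in every order. For adaptive histories they fail, and we determine by how much.

Our first result, Theorem 6.6, concerns an order $\pi$ that the adversary may foresee. Let $\lambda$ be the Robinson–Schensted shape of $\pi$, and let $s\approx\log_2T$. Among classes with the epoch dimensions of $H$, up to a constant factor, the worst-case number of mistakes for large $T$ is
$$\Theta\Big(\min\Big(\mathrm{LD}(H),\ \sum_i\mathrm{ED}_{s\lambda_i}(H)\Big)\Big).$$
Each row of the shape is paid for as a separate history. For example, there is a class on which, up to logarithms, the chronological order costs $n$ mistakes, most orders cost $n^{3/2}$, and the backward order costs $n^2$.

Our second result, Theorem 7.2, concerns a *blind shuffle*, drawn independently of the history. Here the cost stops growing polynomially with $n$ at the depth $\delta$ where $\mathrm{ED}_k(H)$ crosses $k^2$. It can be as large as $\mathrm{VC}(H)^2$, although it is nearly linear in $\mathrm{VC}(H)$ for non-adaptive histories.

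The lower bounds (Section 5) share one mechanism. A young epoch carries a *key* to an older one, which arranges the older epoch's questions along a path in a binary tree. Given the key, a batch of those questions is worth no more than a single question, so the epoch dimensions are small. But the adversary chooses the key after seeing the older sample, and it makes the path follow the order in which that sample was drawn. Each new question is then a fair coin.

The first upper bound (Section 6) splits the epochs into groups that are read chronologically. The second (Section 7) uses the epoch dimension twice, once along the epochs and once across them.

## 2 Histories, orders, and shapes

Throughout, $1\le d=\mathrm{VC}(H)<\infty$, $T\ge2$, $1\le n\le T$, and $s=\lfloor\log_2T\rfloor+1$. Asymptotic notation hides absolute constants, and we make the usual measurability assumptions. For a class $V$ and a labeling $\mu$ of a finite set $A$, let $V_{A\to\mu}$ be the set of hypotheses in $V$ that agree with $\mu$.

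**Definition 2.1** (Epoch dimension [AQS26]). An *epoch tree* of depth $m$ has $m$ levels. Each node holds a possibly empty tuple of points and branches on the labelings of that tuple. The tree is *shattered* by $V$ if, on each path, all the chosen labelings agree with one hypothesis of $V$. Then $\mathrm{ED}_m(V)$ is the largest $N$ for which $V$ shatters such a tree with exactly $N$ points on every path, and $\mathrm{ED}_0(V)=0$.

We write $\mathrm{ED}_m$ for $\mathrm{ED}_m(H)$ and $\mathrm{LD}$ for $\mathrm{LD}(H)$. We use five facts about nonempty classes from [AQS26, Sections 2, 3, and 6.1].

- **(E1)** $\mathrm{ED}_m(V)=\sup_A\big(|A|+\min_\mu\mathrm{ED}_{m-1}(V_{A\to\mu})\big)$, over the sets $A$ shattered by $V$.
- **(E2)** The epoch dimension is non-decreasing in the depth and in the class, and $\max(d,\min(m,\mathrm{LD}))\le\mathrm{ED}_m\le\min(\mathrm{LD},md)$ for $m\ge1$.
- **(E3)** It is additive over products of classes on disjoint domains.
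- **(E4)** The points on a path of a shattered tree are distinct.
- **(E5)** The labelings $\mu\in V|_A$ with $\mathrm{ED}_q(V_{A\to\mu})\ge\tau$, if there are any, form a class of VC dimension at most $\mathrm{ED}_{q+1}(V)-\tau$.

**Definition 2.2** (The reading game). A randomized adversary chooses a law $c\in H$. Then, for $j=1,\dots,n$, knowing everything so far, it chooses a length and a distribution, and epoch $j$ is drawn i.i.d. from that distribution. The lengths may be zero and sum to $T$. The result is a *history*, and epoch $i$ is *older* than epoch $j$ if $i<j$.

Given a permutation $\pi$, the learner reads epochs $\pi(1),\dots,\pi(n)$ one point at a time, predicting each label before seeing it. Its *loss* is the sum of its probabilities of error. We consider three minimax expected losses.

- $\mathrm{Opt}(H;\pi,T)$: the order $\pi$ is fixed in advance.
- $\mathrm{Opt}^\circ(H;\pi,T)$: the same, with the epoch boundaries announced.
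- $\mathrm{Opt}^{\rm blind}(H;n,T)$: the order is uniform and independent of the history, and each epoch is announced, with its index, as it begins.

**Definition 2.3** (Shape). A set of epochs is *increasing* if it is read from oldest to youngest, and *decreasing* if it is read from youngest to oldest. The *shape* $\lambda$ of $\pi$ is defined by letting $\lambda_1+\dots+\lambda_k$ be the largest size of a union of $k$ increasing sets. For an integer $r\ge1$, put
$$\mathrm{ED}_{r\lambda}=\sum_i\mathrm{ED}_{r\lambda_i}.$$

Greene's theorem [Gre74] says that $\lambda$ is the partition of $n$ given by the Robinson–Schensted correspondence [Sch61], so that $\lambda_1\ge\lambda_2\ge\cdots$. It also says that the largest union of $k$ decreasing sets has size $\sum_i\min(\lambda_i,k)$.

**Definition 2.4** (Crossover depth). Let $\delta=\delta(H)$ be the least $k\ge1$ with $\mathrm{ED}_k\le k^2$.

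By (E2), $\sqrt d\le\delta\le d$. Minimality gives
$$\mathrm{ED}_k\ \ge\ (k-1)^2+1\ \ge\ \max(k,k^2/2)\qquad(1\le k\le\delta).\tag{1}$$

## 3 Basic properties

**Lemma 3.1** (Almost concave). *The function $m\mapsto\mathrm{ED}_m$ is subadditive. Hence*
$$\mathrm{ED}_a\le(1+a/b)\,\mathrm{ED}_b\qquad(a\ge0,\ b\ge1).\tag{2}$$
*For every $N\ge1$ there are $w_1,\dots,w_N\ge0$ such that $F(m)=\sum_kw_k\min(m,k)$ satisfies $F(1)=d$ and $\mathrm{ED}_m\le F(m)\le2\,\mathrm{ED}_m$ for $0\le m\le N$.*

*Proof.* We show $\mathrm{ED}_{a+b}(V)\le\mathrm{ED}_a(V)+\mathrm{ED}_b(V)$ for all $V$, by induction on $a$. The case $a=0$ is trivial. For $a\ge1$, induction and monotonicity give
$$\mathrm{ED}_{a+b-1}(V_{A\to\mu})\le\mathrm{ED}_{a-1}(V_{A\to\mu})+\mathrm{ED}_b(V),$$
and (E1) completes the step.

Let $F$ be the least concave majorant of $\mathrm{ED}_m$ on $\{0,\dots,N\}$. It lies below the line $a\mapsto ad$ and below each line in (2), which gives the stated bounds. It is non-decreasing and vanishes at $0$. So it has the stated form, with $w_k$ its drop in slope at $k<N$ and $w_N$ its final slope. ∎

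The next two lemmas approach $\mathrm{ED}_{r\lambda}$ from opposite sides, in the manner of Greene–Kleitman duality [GK76]. The learner will use the first and the adversary the second.

**Lemma 3.2** (Covering). *The epochs have a partition $\mathcal I$ into increasing sets with $\sum_{I\in\mathcal I}\mathrm{ED}_{s|I|}\le8\,\mathrm{ED}_{s\lambda}$.*

*Proof.* For $a=0,1,\dots,\lceil\log_2n\rceil$, list $2^a$ increasing sets whose union is as large as possible. Assign each epoch to the first listed set that contains it. We claim that for every real $x>0$,
$$\sum_{I\in\mathcal I}\min(|I|,x)\le4\sum_i\min(\lambda_i,x).$$
Let $p$ be the number of parts of $\lambda$ exceeding $x$. If $p=0$, the right side is $4n$. Otherwise choose $a$ with $p\le2^a<2p$. Stages $0,\dots,a$ list fewer than $4p$ sets and leave at most $\sum_{i>p}\lambda_i$ epochs unassigned. So the left side is at most $4px+\sum_{i>p}\lambda_i$, which proves the claim.

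Take $N=ns$ in Lemma 3.1 and sum the claim at $x=k/s$ with weights $sw_k$. This gives $\sum_IF(s|I|)\le4\sum_iF(s\lambda_i)$. ∎

**Lemma 3.3** (Packing). *For every $r\ge1$ there are integers $d\ge g_{j,1}\ge\dots\ge g_{j,r}\ge0$, for $j=1,\dots,n$, with the following properties.*

1. *Their sum is $\min(\mathrm{LD},\mathrm{ED}_{r\lambda})$.*
2. *Their sum over any set of at most $m$ pairs $(j,i)$, whose epochs $j$ form an increasing set, is at most $2\,\mathrm{ED}_m+m$.*

*Proof.* Replace each epoch by $r$ *slots*, created consecutively and read consecutively in the same direction. A set of slots is increasing exactly when its epochs are, so the new permutation has shape $(r\lambda_i)_i$.

Let $Y_k$ be a largest union of $k$ decreasing sets of slots. With $N=nr$ in Lemma 3.1, give slot $e$ the weight $\sum_kw_k\mathbf 1[e\in Y_k]\le F(1)=d$. By Greene's theorem, the total weight is
$$\sum_kw_k\sum_i\min(r\lambda_i,k)=\sum_iF(r\lambda_i)\ge\mathrm{ED}_{r\lambda}.$$
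An increasing set of $m'$ slots meets $Y_k$ at most $\min(m',k)$ times, so its weight is at most $F(m')$. Round the weights up, lower them until (1.) holds, and sort them within each epoch. ∎

## 4 Examples

By subadditivity, $\mathrm{ED}_{ns}\le\mathrm{ED}_{s\lambda}\le n\,\mathrm{ED}_s$. Table 1 shows the two extremes and two orders between them. Its last column is for the product of the thresholds and a cube on $D$ points, where $\mathrm{ED}_m=D+m$ for $m\ge1$ [AQS26].

| order | shape | $\mathrm{ED}_{s\lambda}$ | if $\mathrm{ED}_m=D+m$ |
|---|---|---|---|
| chronological | $(n)$ | $\mathrm{ED}_{ns}$ | $D+ns$ |
| blocks of $b$, each reversed | $b$ parts of size $n/b$ | $b\,\mathrm{ED}_{ns/b}$ | $bD+ns$ |
| typical | see Example 4.1 | $\Theta(\sqrt n\,\mathrm{ED}_{s\lceil\sqrt n\rceil})$ | $\Theta(\sqrt nD+ns)$ |
| backward | $(1,\dots,1)$ | $n\,\mathrm{ED}_s$ | $nD+ns$ |

*Table 1. The dimension of an order.*

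**Example 4.1** (Typical orders). Let $k=\lceil3\sqrt n\rceil$. The fraction of orders with an increasing or decreasing set of size $k$ is at most $2\binom nk/k!\le2(e^2/9)^k$. Every other order has at most $3\sqrt n$ parts, each of size at most $3\sqrt n$. With $q=\lceil\sqrt n\rceil$, inequality (2) gives
$$\frac{\lambda_i}{4q}\,\mathrm{ED}_{sq}\le\mathrm{ED}_{s\lambda_i}\le\Big(1+\frac{\lambda_i}q\Big)\mathrm{ED}_{sq}.$$
Summing over the parts gives the third row.

**Example 4.2** (Crossover depths). By the dimensions computed in [AQS26], thresholds have $\delta=1$, the cube on $D$ points has $\delta=\lceil\sqrt D\rceil$, and half-spaces in $\mathbb R^D$ have $\delta=D+1$. So $\mathrm{ED}_\delta$ ranges from $d$ to about $d^2$.

## 5 A lower bound for reading out of order

### 5.1 Keyed classes

Fix integers $d\ge g_{j,1}\ge\dots\ge g_{j,r}\ge0$ for $j=1,\dots,n$. The set $U_j$ of *cells* of epoch $j$ consists of the triples $(j,i,\theta)$ with $1\le i\le r$ and $1\le\theta\le g_{j,i}$. Such a cell has *depth* $i$ and lies on the *thread* $(j,\theta)$. Let $U=\bigcup_jU_j$.

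A cell *covers* the shallower cells of its thread. The construction has two versions. In the *ordered* version, which depends on $\pi$, a cell also covers all cells of the epochs read before its own. In the *unordered* version it covers nothing more. Covering is transitive in both.

A *schedule* for epoch $j$ is a listing of $U_j$ in which each thread appears in order of increasing depth. The *names* for epoch $j$ are $1,\dots,2^{|U_j|}-1$. A *chart* is a bijection from the binary strings of length less than $|U_j|$ to these names.

**Definition 5.1** (Keyed class). A *secret* $\omega$ consists of

- a bit $b_u$ and a name $z_u$ for every cell $u$, with distinct names within each epoch;
- for every epoch $j$ and schedule $o=(u_1,u_2,\dots)$, a chart $a_{j,o}$ such that
$$a_{j,o}(b_{u_1}\cdots b_{u_{k-1}})=z_{u_k}\quad\text{for all }k.\tag{3}$$

Embed the set of secrets, and the set of schedules, into a large finite field $\mathbb F$. A hypothesis is specified by a secret and by *masks* $\alpha_1,\dots,\alpha_n\in\mathbb F$. Its *keys* for epoch $j$ are the triples
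$$(o,\ a_{j,o},\ \alpha_j+o\,\omega),$$
one for each schedule $o$.

A point consists of a cell $u\in U_j$ and a list of claims:

- a name for $u$;
- a name and a bit for each cell that $u$ covers;
- one key for each epoch older than $j$.

A hypothesis labels the point $1$ exactly when $b_u=1$ and all the claims are true of that hypothesis. There is also a blank point, always labeled $0$.

The last entry of a key is a two-out-of-many secret share, as in [Sha79]. One share reveals nothing, and two reveal $\omega$. This lets a law fixed in advance hold a key for every schedule without making the class large in dimension.

A set of points *forces* a point $p$ if every hypothesis that is $1$ on the set is $1$ on $p$. Call disjoint sets $A_1,\dots,A_m$ *irredundant* if some hypothesis is $1$ on all of them and, for every $t$, no point of $A_t$ is forced by a nonempty set of other points of $A_{\le t}=A_1\cup\dots\cup A_t$. The tuples on the all-ones path of a shattered epoch tree are irredundant, since any one label of a tuple can be flipped while keeping the others. Two points *clash* if they carry different keys for the same epoch.

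**Lemma 5.2** (Irredundant sets). *Let $A_1,\dots,A_m$ be irredundant in a keyed class.*

*(a) They contain at most $2|U|$ points in all.*

*(b) If $|A_t|\ge4$, then $A_{\le t}$ has no clash, and $A_t$ has at most one point in each epoch other than the youngest one met by $A_{\le t}$.*

*(c) In the ordered version, if $|A_t|\ge4$, then $A_t$ lies in one epoch and has at most one point on each thread. That epoch is both the youngest and the last read among those met by $A_{\le t}$.*

*Proof.* Let $h$ be $1$ on all the points. We first establish three forcing rules among these points.

**(F0)** *A clashing pair and a point $q$ force every point whose epoch is no younger than that of $q$.* The clashing keys are keys of $h$, so their schedules differ, and their shares determine $\omega$. The keys in $q$ then determine the masks, and so all the keys, of every epoch older than that of $q$.

The other two rules apply to points that do not clash.

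**(F1)** *If the cell of $q$ covers that of $p$, and the epoch of $q'$ is no older than that of $p$, then $\{q,q'\}$ forces $p$.* The claims of $q$ include the bit of $p$'s cell and all the names and bits that $p$ claims. The claims of $q'$ include the keys of $p$.

**(F2)** *Let $p_1,p_2$ have cells $u,v$ in epoch $j$. If $q$ carries a key for $j$ whose schedule lists $u$ before $v$, then $\{p_2,q\}$ forces $p_1$.* The key fixes the chart, and $p_2$ fixes $z_v$. The chart is injective, so (3) fixes the bits, and then the names, of all cells listed before $v$. These include $u$ and the shallower cells of its thread. The remaining claims of $p_1$ are also claims of $p_2$.

Note also that distinct points that do not clash have distinct cells, because all their claims are true of $h$.

(a) List the points one at a time, in the order of the sets. At most $|U|$ come before the first point that creates a clash. By (F0), each point after that one lies in an epoch younger than all those met so far. There are at most $|U|-1$ such points.

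(b) If there were a clash, $A_t$ would contain two points outside the clashing pair, and (F0) would force one of them. Every epoch older than the youngest one met has a key in $A_{\le t}$, so (F2) allows $A_t$ only one point there.

(c) Let $j$ be the last-read epoch met by $A_{\le t}$, and let $q\in A_{\le t}$ lie in it. If two points of $A_t$ lay outside $j$, one would be forced by $q$ and the other, by (F1). So at least three lie in $j$, and by (b), $j$ is the youngest epoch met. Now (F1) with $q'=q$ excludes all points of $A_t$ outside $j$. It also shows that the deeper of two points on a thread forces the shallower. ∎

**Lemma 5.3** (Matching the key to the sample). *Let $T\ge nd\,2^r$. For a keyed class there is a random history on which every learner, even one told the order and the boundaries, has expected loss at least $|U|/7$. In the ordered version this holds for the order $\pi$. In the unordered version the same history works for every order.*

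*Proof.* Choose the law as follows. The bits and masks are independent and uniform. The names in each epoch are uniform subject to being distinct. The charts are then independent and uniform subject to (3).

Give every epoch at least $d\,2^r$ rounds. Suppose that schedules $o_1,\dots,o_{j-1}$ have been chosen. A draw in epoch $j$ picks each cell of depth $i$ in $U_j$ with probability $2^{-i}/d$, and the blank point with the remaining probability. For a cell $u$, it outputs the point whose claims are all true and whose keys are those of $o_1,\dots,o_{j-1}$. The label of this point is $b_u$.

A cell is *exposed* when it, or a deeper cell of its thread, is drawn. After the epoch, let $o_j$ list its cells by the round of first exposure, with unexposed cells last. Break ties by depth and then by a fixed rule. This is a schedule, and it depends only on the cells drawn.

The sequence of cells drawn is independent of the law. Condition on it, so that all the $o_j$ are fixed. Given the bits, the charts $a_{j,o_j}$ are independent uniform bijections, since each is a uniform injection on one path and is uniformly extended elsewhere. The shares $\alpha_j+o_j\omega$ are uniform and independent of $\omega$. So the keys of $o_1,\dots,o_n$ are jointly independent of the bits, and we may condition on them too.

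Order all cells by the reading order of their epochs, and within epoch $j$ by $o_j$. By (3), the point shown for $u$ is now a function of the bits of the cells before $u$. Call $u$ a *record* if it is drawn in the round of its first exposure. In that round, every cell read earlier precedes $u$. So $b_u$ is independent of everything the learner has seen, and the learner errs with probability $\frac12$.

Let $u$ have depth $i$. Some cell of its thread of depth at least $i$ is drawn with probability at least $1-1/e$. Given that, the first such draw is $u$ with probability at least $\frac12$. The expected loss is therefore at least $\frac{1-1/e}4|U|\ge|U|/7$. ∎

### 5.2 One class for every order

**Theorem 5.4** (The companion class). *For every $H$ there is a class $H^+$ with*
$$\mathrm{ED}_m(H)\le\mathrm{ED}_m(H^+)\le13\,\mathrm{ED}_m(H)\quad\text{for all }m$$
*such that, for all $n$, all orders $\pi$ of $n$ epochs, and all integers $r\ge1$,*
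$$\mathrm{Opt}^\circ(H^+;\pi,T)\ge\tfrac17\min\big(\mathrm{LD}(H),\mathrm{ED}_{r\lambda}(H)\big)\quad\text{if }T\ge nd\,2^r,$$
$$\mathrm{Opt}^{\rm blind}(H^+;n,T)\ge\tfrac17\,\mathrm{ED}_{\min(n,\delta)}(H)\quad\text{if }T\ge2nd.$$

*Proof.* We form two families of keyed classes, and bound the total size of irredundant sets $A_1,\dots,A_m$ in each.

*Ordered classes.* For each $n$, $\pi$, and $r$, take the ordered keyed class with the numbers of Lemma 3.3. The sets $A_t$ with at most three points contribute at most $3m$. By Lemma 5.2(c), the others lie in epochs that form an increasing set.

Suppose $m_j$ of these larger sets lie in epoch $j$. They have no clash, so their points have distinct cells, with at most $m_j$ on each thread. Hence they contain at most $\sum_{i\le\min(m_j,r)}g_{j,i}$ points. Since $\sum_jm_j\le m$, Lemma 3.3 bounds the total by $2\,\mathrm{ED}_m+4m$.

If $m\le\mathrm{LD}$, this is at most $6\,\mathrm{ED}_m$ by (E2). If $m>\mathrm{LD}$, Lemma 5.2(a) bounds the total by $2|U|\le2\,\mathrm{LD}=2\,\mathrm{ED}_m$.

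*Unordered classes.* For each $n$, put $k=\min(n,\delta)$ and $g=\lceil\mathrm{ED}_k/k\rceil\le d$. Take the unordered keyed class with $r=1$, with $g$ cells in each of the first $k$ epochs and none in the others. By (1), $k\le2g$ and $\mathrm{ED}_k\le kg\le2\,\mathrm{ED}_k$.

Lemma 5.2(b) gives $|A_t|\le\max(3,g+k-1)\le3g$. If $m\le k$, the total is at most $3mg\le6(m/k)\mathrm{ED}_k\le12\,\mathrm{ED}_m$, by (2). If $m>k$, it is at most $2kg\le4\,\mathrm{ED}_m$, by Lemma 5.2(a).

*The union.* Place all these classes on disjoint domains, extend each hypothesis by $0$, and let $G$ be the union. The all-ones path of a tree shattered by $G$ lies in one of the domains. Its tuples are irredundant for the class there, because a hypothesis that is $1$ anywhere on that domain belongs to that class. So $\mathrm{ED}_m(G)\le12\,\mathrm{ED}_m(H)$.

Take $H^+=H\times G$, and apply (E3) and Lemma 5.3. ∎

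## 6 A matching upper bound

We first predict within an increasing set of epochs, with some numerical advice. The bound has exponential tails, so it holds for all orders at once. Exponential weights then removes the advice.

### 6.1 Predicting one window from the last

**Definition 6.1** (Rich predictor). Fix a class $V$ and integers $q,\tau\ge0$. A labeling $\mu$ of a finite set $A$ is *rich* if $V_{A\to\mu}$ is nonempty and $\mathrm{ED}_q(V_{A\to\mu})\ge\tau$. Restrictions of rich labelings are rich. By (E5), the rich labelings of $A$ have VC dimension at most
$$\Delta=\mathrm{ED}_{q+1}(V)-\tau.$$

For a class $C$ of labelings of a finite set, the one-inclusion graph rule [HLW94] predicts each label from all the others, and errs at no more than $\mathrm{VC}(C)$ points on any labeling in $C$. Fix such a rule for every $C$. Given a labeled sample $S$, the *rich predictor* $P_{V,q,\tau}(S,x)$ repeats the label of $x$ if $x$ occurs in $S$. Otherwise it applies the rule for the rich labelings of the points of $S$ together with $x$. It predicts $0$ where this is undefined.

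The rich predictor ignores the order of $S$, and it has the following property.

**(L)** *In a richly labeled sample, at most $\Delta$ examples are mispredicted from the others.*

The next lemma is a without-replacement form of the two-martingale argument of [ACSZ23].

**Lemma 6.2** (One window). *Let $m$ be a power of two, and put a richly labeled sample of size between $m$ and $3m$ in uniformly random order. For $a\in R=\{\lfloor m/2\rfloor,\dots,m-1\}$, let $Z_a$ count the mistakes on the positions after $m$ made by the rich predictor trained on the first $a$ examples. Then the average $Z$ of the $Z_a$ satisfies $\mathbb E\,e^{Z/24}\le e^\Delta$.*

*Proof.* Let $X_a$ indicate that the first $a$ examples mispredict the next one, and let $X=\sum_{a\in R}X_a$.

Reveal the order from the end. The positions after $a+1$ determine every $X_{a'}$ with $a'>a$. Given them, $X_a=1$ with probability at most $\Delta/(a+1)$, by (L). Since $\sum_{a\in R}1/(a+1)\le1$, we get $\mathbb E\,e^X\le e^{(e-1)\Delta}\le e^{2\Delta}$.

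Now reveal the order from the start. Let $p_a$ be the probability that $X_a=1$ given the first $a$ examples. It is the fraction of the remaining examples that they mispredict. So $p_a\ge Z_a/(3m)$, and $\sum_ap_a\ge Z/6$. The conditional expectation of $e^{-X_a}$ is at most $e^{-p_a/2}$, so
$$\mathbb E\,e^{Z/12-X}\le\mathbb E\,e^{\sum_ap_a/2-X}\le1.$$
Cauchy–Schwarz combines the two estimates. ∎

Cut each epoch into $s$ *windows* of sizes $1,2,4,\dots$, truncating where the epoch ends, so that the last ones may be empty. For a set $I$ of epochs, list its $k=s|I|$ windows chronologically as $W_1,\dots,W_k$. Let $V_i$ be the set of hypotheses that agree with the law on $W_1,\dots,W_i$, and define the *thresholds*
$$\tau_i=\mathrm{ED}_{k-i}(V_i),\qquad\text{so that}\quad\mathrm{ED}_{s|I|}=\tau_0\ge\tau_1\ge\dots\ge\tau_k=0.$$

The *window predictor for $I$* predicts $0$ in the first window of each epoch. In any other nonempty window $W_i$, it puts $m=|W_{i-1}|$, draws $a\in R$ uniformly, and uses $P_{V_{i-2},\,k-i,\,\tau_i}$ trained on the first $a$ examples of $W_{i-1}$. Given the thresholds as advice, it can be run in any reading order for which $I$ is increasing. Its loss is the same in all such orders.

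For a family $\mathcal I$ of disjoint sets of epochs, let $Z(\mathcal I)$ be the total loss of their window predictors, and put
$$\mathrm{cost}(\mathcal I)=\sum_{I\in\mathcal I}\mathrm{ED}_{s|I|}.$$

**Lemma 6.3** (One family). *Fix a family $\mathcal I$ that covers $n'$ epochs, and let $u>0$. With probability at least $1-2e^{-u}$ over the history,*
$$Z(\mathcal I)\le n'+48\,(\mathrm{cost}(\mathcal I)+u).$$

*Proof.* The first windows cost at most $n'$. Divide the other nonempty windows by the parity of their position within their epoch. For one parity, the pairs $(W_{i-1},W_i)$ are disjoint. Consider these pairs, over all $I\in\mathcal I$, in the order in which they were *created*.

Condition on everything that happened before a pair was drawn, and on the multiset of its points. This fixes $V_{i-2}$ and $\tau_i$. The pair is richly labeled and is in uniformly random order. So Lemma 6.2 shows that the loss $Z$ on $W_i$ has
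$$\mathbb E\big[e^{Z/24-(\tau_{i-2}-\tau_i)}\big]\le1$$
under this conditioning. Hence the product of these variables over all the pairs has expectation at most $1$.

The drops $\tau_{i-2}-\tau_i$ of disjoint pairs sum to at most $\mathrm{cost}(\mathcal I)$. By Markov's inequality, this parity loses more than $24(\mathrm{cost}(\mathcal I)+u)$ with probability at most $e^{-u}$. ∎

### 6.2 Hidden order

**Lemma 6.4** (Removing the advice). *There is a learner $\mathcal A_0$, depending only on $H$ and $T$, with the following property. Suppose it reads $n'\ge1$ epochs of a history in any order, and $\mathcal I$ partitions them into increasing sets. Then its loss is*
$$O\big(\min(\mathrm{LD},\ Z(\mathcal I)+\mathrm{cost}(\mathcal I)+n's)\big).$$

*Proof.* An expert guesses a number $n'\le T$ of epochs, their lengths in reading order, a partition $\mathcal I$ of them, and the thresholds for each part. It then runs the window predictors. For a part $I$ there are at most $2^{\mathrm{ED}_{s|I|}+s|I|}$ non-increasing sequences of thresholds. So the weights
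$$\frac1{2T}\,(T+1)^{-n'}\,(n')^{-n'}\,2^{-\mathrm{cost}(\mathcal I)-n's}$$
sum to at most $\frac12$. If $\mathrm{LD}<\infty$, give weight $\frac12$ to Littlestone's algorithm, which makes at most $\mathrm{LD}$ mistakes [Lit88].

Exponential weights with learning rate $1$ has loss at most $\frac e{e-1}(L+\ln\frac1w)$ whenever an expert of initial weight $w$ has loss $L$ [LW94]. Apply this to the expert whose guesses are correct, and to Littlestone's algorithm. ∎

**Theorem 6.5** (Every order at once). *For every adversary, with probability at least $1-1/T$ over the history, the following holds simultaneously for all orders $\pi$. If $\pi$ has shape $\lambda$, the loss of $\mathcal A_0$ is $O(\min(\mathrm{LD},\mathrm{ED}_{s\lambda}))$.*

*Proof.* If $ns>\mathrm{LD}$, then $\mathrm{ED}_{s\lambda}\ge\mathrm{ED}_{ns}=\mathrm{LD}$, and Lemma 6.4 suffices. Otherwise $\mathrm{ED}_{s\lambda}\ge\mathrm{ED}_{ns}\ge ns$.

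Apply Lemma 6.3 to each of the at most $n^n$ partitions of the epochs, with $u=n\ln n+\ln(2T)=O(ns)$. With probability at least $1-1/T$, every partition has $Z(\mathcal I)=O(\mathrm{cost}(\mathcal I)+ns)$. Given $\pi$, use Lemma 6.4 with the partition of Lemma 3.2. ∎

In particular, the order may be chosen after the history is known.

### 6.3 The cost of an order

**Theorem 6.6** (Shape). *Let $\pi$ have shape $\lambda$, and let $B=\min\big(\mathrm{LD}(H),\sum_i\mathrm{ED}_{s\lambda_i}(H)\big)$. Then $\mathrm{Opt}(H;\pi,T)=O(B)$. If $T\ge(2nd)^2$, the companion class satisfies*
$$\tfrac1{14}B\ \le\ \mathrm{Opt}^\circ(H^+;\pi,T)\ \le\ \mathrm{Opt}(H^+;\pi,T)\ =\ O(B).$$

*Proof.* Apply Theorem 6.5 to $H$ and to $H^+$. The exceptional event adds at most $1$ to the expectation, and $\mathrm{LD}(H^+)\le13\,\mathrm{LD}(H)$ by (E2).

For the lower bound, use Theorem 5.4 with $r=\lceil s/2\rceil$. Then $nd\,2^r\le2nd\sqrt T\le T$, and $\mathrm{ED}_{s\lambda}\le2\,\mathrm{ED}_{r\lambda}$ by subadditivity. ∎

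For the chronological order, $B=\mathrm{ED}_{ns}\le s\,\mathrm{ED}_n$, so the theorem contains the upper bound of [AQS26], up to the constant. The example in the introduction is the companion of the class in Table 1, with $D=n$ and $T=(2nd)^2$.

**Remark 6.7** (The companion is needed). The lower bound cannot hold for $H$ itself in general. For the product of the thresholds and a cube on $D$ points, memorize the cube and use Theorem 6.5 on the thresholds. This costs $O(D+ns)$ in every order, while the companion costs $\Theta(nD+ns)$ backward. So epoch dimensions determine the forward cost of each class up to a logarithm, but for other orders they determine only the worst case.

## 7 Blind shuffles

Picture the epochs as the rows of a table. Reading down the rows uses one level of an epoch tree per epoch, up to a logarithm. After a blind shuffle the rows are exchangeable, so we can instead work across the columns, using one level per column.

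The learner below does both. It sets aside fewer than $\delta$ difficult rows, and cuts each of the others into $O(s\delta)$ segments, which form the columns. To predict a whole segment at once, it uses compression by majority vote, as in [MY16; AHHM21].

**Lemma 7.1** (Compression). *In the setting of Definition 6.1, let $S$ be a nonempty richly labeled sample of size at most $T$. Then some majority of $O(s)$ rich predictors, each trained on $3\Delta$ examples from $S$, is correct on all of $S$.*

*Proof.* For any distribution on $S$, training on $3\Delta$ independent draws gives expected error at most $\Delta/(3\Delta+1)<\frac13$, by (L) and exchangeability. By the minimax theorem, some distribution on training samples mispredicts each example of $S$ with probability at most $\frac13$. Take an odd number, greater than $18\ln T$, of independent training samples from it. By Hoeffding's inequality and a union bound, their majority is correct on $S$ with positive probability. ∎

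**Theorem 7.2** (Crossover). *Let $k=\min(n,\delta(H))$. Then*
$$\mathrm{Opt}^{\rm blind}(H;n,T)=O\big(\mathrm{ED}_k(H)\,s^3\log(2n)\big).$$
*The same upper bound holds for $H^+$, and $\mathrm{Opt}^{\rm blind}(H^+;n,T)\ge\mathrm{ED}_k(H)/7$ whenever $T\ge2nd$.*

*Proof.* The lower bound is Theorem 5.4. By subadditivity, $\mathrm{ED}_{13m}(H^+)\le169\,\mathrm{ED}_m(H)$ for all $m$. So $\delta(H^+)\le13\,\delta(H)$, and the upper bound for $H^+$ follows from the general upper bound, which we now prove.

*A base learner.* Let $\mathcal A$ predict the label to which $\mathcal A_0$ gives the larger probability. Its mistakes are at most twice the loss of $\mathcal A_0$. Apply Lemmas 6.3 and 6.4 to the families $\{J\}$ with $|J|\le k$, taking $u=k\ln(n+1)+\ln(2T)$. Since $k\le\mathrm{ED}_k$ by (1), there is a fixed $M=O(s\,\mathrm{ED}_k)$ such that, with probability at least $1-1/T$:

> On every set of at most $k$ epochs, read chronologically, $\mathcal A$ makes at most $M$ mistakes.

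The other histories contribute at most $1$ to the expected loss. Fix a history with this property, so that only the order is random. Let $X$ be the set of the first $t$ epochs read, and let $j$ be the $t$-th. Given $X$, the epoch $j$ is uniform in $X$. We show that its expected loss is $O(\mathrm{ED}_k\,s^3/t)$, which suffices on summing over $t$.

If $k=n$, feed $\mathcal A$ the epochs of $X$ older than $j$, chronologically, and then follow it on $j$. The expected loss is at most $M/t$. So assume $k=\delta$. Put $K=\lceil M/k\rceil$. Since $\mathrm{ED}_k\le k^2$, we have $K=O(sk)$.

*Rows.* Define a set $J(X)$ by scanning $X$ from oldest to youngest. The *base run* of an epoch is the run of $\mathcal A$ on it, after reading the epochs placed in $J(X)$ so far. The epoch is placed in $J(X)$ if its base run has more than $K$ mistakes, and is called *ordinary* otherwise.

The set $J(X)$ cannot reach $k$ members, since they would cause more than $M$ mistakes. So the base runs of its members have at most $M$ mistakes in all. Deleting an ordinary epoch from $X$ changes neither $J(X)$ nor any other base run.

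Cut each epoch just after each mistake of its base run. An ordinary epoch then has at most $K+1$ *segments*, and we pad with empty ones to make exactly $K+1$.

*Columns.* Let $V_i$ be the set of hypotheses that agree with the law on the first $i$ segments of all ordinary epochs. Put
$$\tau_i=\mathrm{ED}_{K+1-i}(V_i),\qquad\Delta_i=\tau_{i-1}-\tau_i,$$
so that $\sum_i\Delta_i=\mathrm{ED}_{K+1}$.

Let $Y$ be the set of the first $\lfloor t/2\rfloor$ epochs read, and let $S_i$ consist of the $i$-th segments of the ordinary epochs in $Y$. Apply Lemma 7.1 to $S_i$ with $V=V_{i-1}$, $q=K+1-i$, and the largest $\tau$ for which $S_i$ is rich. Making all choices by a fixed rule, we obtain a predictor $\phi_i$ that is correct on $S_i$. If $S_i$ is empty, take $\phi_i=0$.

Here $\tau_i\le\tau\le\tau_{i-1}$, and $\phi_i$ is described by $\tau$ and $O(s\Delta_i)$ examples from $X$. So $\phi_i$ lies in a family $\Phi_i$ that depends on $X$ but not on $Y$, with
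$$\ln|\Phi_i|=O\big((\Delta_i+1)s^2\big).$$

*The learner.* It can execute the base run of $j$ online, since that depends only on $j$ and the older epochs of $X$. In its other computations it assumes that $j$ is ordinary. At the start of segment $i\le K+1$ of $j$, it computes $\phi_i$. This needs only the other epochs of $X$ and the first $i-1$ segments of $j$. It follows $\phi_i$ until $\phi_i$ errs, and follows the base run for the rest of that segment. In any further segments it follows the base run.

Suppose $j\in J(X)$, and its base run has $b\ge1$ mistakes. The learner's assumption is then false, but it still makes at most $2b+1\le3b$ mistakes. This case contributes at most $3M/t$ to the expectation.

Suppose $j$ is ordinary. Then segment $i$ costs nothing if $\phi_i$ is correct on it, and at most $2$ otherwise. For $\phi\in\Phi_i$, let $\beta(\phi)$ count the ordinary epochs on whose $i$-th segment $\phi$ errs. For $t\ge2$, the set $Y$ is a uniform subset of $X$ of size at least $t/3$. So it misses all those epochs with probability at most $(2/3)^{\beta(\phi)}$. A union bound gives
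$$\Pr[\beta(\phi_i)\ge b\mid X]\le|\Phi_i|\,(2/3)^b,$$
and hence $\mathbb E[\beta(\phi_i)\mid X]=O(1+\ln|\Phi_i|)$. This is trivially true for $t=1$ as well.

Given $X$ and $Y$, the epoch $j$ is uniform in $X\setminus Y$, which has at least $t/2$ members. So the ordinary case contributes at most
$$\frac4t\sum_{i=1}^{K+1}\mathbb E[\beta(\phi_i)\mid X]=O\Big(\frac{(\mathrm{ED}_{K+1}+K+1)\,s^2}t\Big)=O\Big(\frac{\mathrm{ED}_k\,s^3}t\Big).$$
The last step uses $K=O(sk)$, (1), and (2). ∎

**Remark 7.3** (Non-adaptive histories). If all lengths and distributions are chosen before any point is drawn, a blind shuffle costs at most $d(1+\ln n)(1+\ln T)$. To predict the $m$-th point of the $t$-th epoch read among those of length at least $m$, apply the one-inclusion graph rule for $H$ to the first $m$ points of these $t$ epochs. By symmetry within and between epochs, it errs with probability at most $d/(tm)$. So a cost of order $d^2$ is due to adaptivity, whose effect a shuffle of the epochs does not erase.

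## 8 Related work

**Epoch dimension.** The dimension, the history game, and facts (E1)–(E5) are due to Aberlé, Quinn, and Saday [AQS26]. So is the idea of running the one-inclusion graph rule on the labelings that leave much dimension for later. Their analysis conditions on the examples already read and then uses exchangeability within the current epoch. That step fails once a younger epoch has been read. We know of no earlier study of how mistake bounds depend on the order in which adaptively collected samples are read.

**Changing environments.** Wu, Grama, and Szpankowski [WGS23] study processes with at most $n$ distinct conditional distributions, read as they are generated. They decompose such a process into $n$ conditionally i.i.d. samples, and obtain bounds in terms of $n\,\mathrm{VC}(H)$. A backward history also splits into $n$ samples, each i.i.d. given its distribution. Theorem 5.4 shows that such a splitting alone cannot yield bounds in terms of $\mathrm{ED}_n(H)$.

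**Adaptive injections.** In the model of [GHMS23], an adversary inserts correctly labeled points into an i.i.d. stream. Adaptive insertions make the version space depend on the clean sample. For an unknown distribution, the results of [YB26; BEG+26] against such adversaries assume a finite *reduction dimension* to control this dependence. Our keys exploit a dependence of the same kind, with the difference that a key is read before the sample it describes.

**Random order.** Random arrival is a familiar way to weaken an online adversary; see, for example, [GKL20]. If all $T$ examples are shuffled individually, the rule of [HLW94] makes at most $d(1+\ln T)$ expected mistakes on any history. Theorem 7.2 measures how much of this benefit remains when only whole epochs are shuffled.

**Techniques.** Splitting data into well-behaved groups is standard for dependent variables [Jan04] and for delayed feedback [WO02]. Doubling windows for an unknown distribution appear in [LM09]. The geometric masses along our threads follow lower bounds for learning curves [AL98; BHM+21]. The counting step in Theorem 7.2 is the compression argument of [LW86], applied to segments in place of examples.

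## 9 Conclusion

The cost of an adaptive history depends on the order in which it is read, and the epoch dimensions determine the worst case. For a foreseen order they are summed over the rows of its shape. For a blind shuffle they are evaluated at the number of epochs or at the crossover depth, whichever is smaller.

**Open problems.** (1) By Remark 6.7, the backward cost of an individual class requires a further invariant. Is there a combinatorial one? (2) For half-spaces in $\mathbb R^D$, a blind shuffle of many long epochs costs between $D$ and $D^2$ mistakes, up to logarithms. Which is right? (3) Does Theorem 7.2 hold when the boundaries and indices of the epochs are hidden, and what is the correct power of the logarithm?
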